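# Fair Set Cover with Small Sets and a Local Lemma for Matroid Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

In Fair Set Cover, every set belongs to a demographic group, and a cover must take a prescribed fraction of its sets from each group. The known logarithmic guarantees grow with the number of elements. Ordinary set cover behaves better: if every set has at most $s$ elements, the ratio is $\ln s+1$, however large the instance is.

We show that exact fairness costs asymptotically nothing more. We give a deterministic polynomial-time algorithm with ratio $L=(1+o(1))\ln s$ for any number of groups and any fractions. It assumes that each group has $L$ times as many sets as an optimal fair cover takes from it. Unless P = NP, both the ratio and this assumption are optimal up to lower-order terms.

The result extends from groups to every matroid. A fractional cover in a matroid's independence polytope can be rounded to a cover that is a union of $L$ independent sets and has at most $L$ times its weight. Our main tool is a local lemma for threshold events, with an asymptotically sharp exponent, whose output is an exact matroid base.

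## 1 Introduction

Set cover often decides who is hired, licensed or surveyed. For this reason, Dehghankar, Raychaudhury, Sintos and Asudeh [9] introduced *Fair Set Cover*, which imposes demographic parity on the selected sets. For $n$ elements and $k$ groups, they obtain ratio $\ln n+1$ in time exponential in $k$, and expected ratio $\frac{e}{e-1}(\ln n+1)$ in polynomial time. Both results assume that every group has $\Omega(\log n)$ times as many sets as the optimum uses. Their message is that fairness has a small price.

The classical benchmark, however, is stronger than $\ln n$. Greedy achieves $\ln s+1$, where $s$ is the size of the largest set [7]. The difference matters in the motivating application.

**Example 1.** A national service must cover thousands of (region, skill) pairs. Each applicant covers at most $s$ pairs, and hiring must be proportional across many groups. Adding regions does not weaken the guarantee for ordinary set cover. It does weaken the known guarantees for fair covers, and it increases the surplus of applicants that they require. □

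The obstacle is that a fair cover is as large as its most overloaded group dictates. Greedy controls only a sum over the groups, and randomized rounding takes a union bound over the whole instance. We remove this dependence on the size of the instance. Throughout,

$$L=L(s)=\ln s+O\big((\ln s)^{2/3}\ln\ln s\big)$$

is an integer depending only on $s$, and all our algorithms are deterministic and run in polynomial time. Our contributions are the following.

- **(§6)** For sets of size at most $s$, we give an $L$-approximation with zero unfairness, provided each group has $L$ times as many sets as the optimum takes from it. Unless P = NP, neither factor can be reduced below $\ln s-O(\ln\ln s)$.

- **(§6)** The underlying theorem holds for every matroid. If the sets have size at most $s$ and a fractional base covers each element to extent $L$, then we find a base of no greater weight that is a cover. Earlier matroid rounding theorems require extent about $\ln n$ [4] or $s$ [15].

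- **(§4, §5)** We prove a local lemma for threshold events on matroid bases. We also round any fractional base subject to 0/1 rows, with each variable in at most $s$ rows. The weight does not increase, and a row of value $b$ changes by $O(\min\{\sqrt s,\ \sqrt{b\ln s}+\ln s\})$. The bound of Király, Lau and Singh [15] is $2s-1$.

- **(§7)** We extend the algorithm to weights and to multiple coverage, under corresponding assumptions on the group sizes. We also treat overlapping groups, with additive error.

The proofs use a spectral potential adapted from recent work on vector balancing. Section 8 says which ideas are borrowed.

## 2 Application Demonstration

**Representative data sets.** One application in [9] selects records that exhibit every value combination of every $\ell$ attributes, with equal base rates across groups. With $a$ attributes, each record exhibits $\binom a\ell$ combinations. Given enough records per group, our ratio is therefore independent of the attribute domains, while $n$ grows with them.

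**Business licenses.** If each location serves at most $s$ neighborhoods and each group has enough applicants, the guarantee is the same for a town and for a country.

**Teams with positions.** Suppose the selected people must be matched to positions for which they are eligible. This is a transversal matroid constraint, which group quotas cannot express in general. If a feasible team exists, we find a covering team that uses each position at most $L$ times.

## 3 Preliminaries

**Problem definition.** Let $U$ be a universe of $n$ elements and $\mathcal S$ a family of $\mu$ sets, each of size at most $s$. We take $s\ge3$ and allow repeated and empty sets. The family is partitioned into groups $\mathcal S_1,\dots,\mathcal S_k$, with rational fractions $f_h\ge0$ that sum to one.

A family $X$ is *fair* if $|X\cap\mathcal S_h|=f_h|X|$ for all $h$. The Generalized Fair Set Cover problem (GFSC) asks for a smallest fair cover. Its weighted version (GFWSC) asks for a fair cover of least weight under positive weights $w$. We write $X^*$ for an optimum.

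**Hardness and assumption.** Some assumption on the group sizes is needed even to find a fair cover (Theorem 6). An instance has *supply* $\gamma$ if it is feasible and $|\mathcal S_h|\ge\gamma f_h|X^*|$ for all $h$.

**Matroids.** Matroids are given by independence oracles. Let $P\subseteq[0,1]^V$ be the base polytope of a matroid on $V$, where $|V|=\mu$. Write $x(R)=\sum_{v\in R}x_v$. A variable $v$ is *live* at $x$ if $0<x_v<1$. We use three standard facts [8, 11, 22].

- **(M1)** For $x\in P$, there is a partition of $V$ into blocks, each with an integer $x$-sum, such that the directions of the smallest face containing $x$ are exactly the vectors summing to zero on every block. The blocks, the longest feasible step in a given direction, and a lightest vertex of the face can be computed in polynomial time.

- **(M2)** For an integer $N\ge1$ and $z\in\mathbb Z^V$, the polytope $(NP-z)\cap[0,1]^V$, if nonempty, is the base polytope of a matroid with a polynomial-time oracle.

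- **(M3)** If $I$ is the independence polytope of a matroid, then the unions of $L$ independent sets form a matroid. It has independence polytope $LI\cap[0,1]^V$ and a polynomial-time oracle.

In (M1), a variable that is not live is constant on the face, so it forms a block by itself. A live variable lies in a block of size at least two. If there are $\nu$ live variables, we can therefore form at least $\nu/3$ disjoint pairs $(u,v)$, each inside a block. The *swap space* $Z$ is the span of the corresponding vectors $\mathbf 1_u-\mathbf 1_v$.

To *round* $x\in P$ is to find a base $X$ with $w(X)\le w\cdot x$ whose indicator vector agrees with $x$ on all integral coordinates.

## 4 A Local Lemma for Matroid Bases

Fix $0<\varepsilon\le1/8$, and put

$$\kappa=1+4\varepsilon,\qquad m=\lceil12/\varepsilon^2\rceil,\qquad \eta=\frac1{4\mu}.$$

### 4.1 The potential

A *test* $i$ consists of a scope $R_i\subseteq V$, a number $\theta_i$ with $\varepsilon\le1+\theta_i\le1/\varepsilon$, and a constant $c_i>0$. Its value is

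$$d_i(x)=c_i\prod_{v\in R_i}(1+\theta_ix_v)^{1/\kappa}.$$

Adding these values would amount to a union bound. We instead place them in a matrix indexed by the $\nu$ live variables.

Let $a_i$ be the indicator vector of the live variables in $R_i$, and let $\nu_i$ be their number. Each variable also has a *reserve* $r_v\in[0,1/4]$, which pays for tests that have not yet been created. Define

$$B=\operatorname{diag}(r)+\eta\,\mathbf 1\mathbf 1^{\top}+\sum_i d_i(x)\,a_ia_i^{\top},\qquad \lambda=\lambda_{\max}(B).$$

**Lemma 1.** *The eigenvalue $\lambda$ is simple and exceeds every other eigenvalue by at least $\eta$. If $\lambda\le1$, then $d_i\le1$ whenever $\nu_i\ge1$, and $\sum_i d_i\nu_i^2\le\nu$.*

*Proof.* Every entry of $B$ is at least $\eta$. By Perron–Frobenius, $\lambda$ has a positive unit eigenvector $\phi$. The matrix $B-\eta\phi\phi^\top$ is entrywise nonnegative and has the positive eigenvector $\phi$, so its spectral radius is $\lambda-\eta$. Its other eigenvalues are the other eigenvalues of $B$. The last two claims follow from $B_{vv}\le\lambda$ and $\mathbf 1^\top B\mathbf 1\le\lambda\nu$. □

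The next lemma is the main step. Primes denote derivatives along $x+t\delta$ at $t=0$, with the tests, the reserves and the index set of $B$ fixed.

**Lemma 2.** *Suppose that $\nu\ge m$, that $\nu_i\ge m$ for every test, and that $\lambda\ge1/2$. Given at most $\varepsilon\nu/12$ homogeneous linear equations, there is a unit vector $\delta\in Z$ that satisfies them and has*

$$x\cdot\delta=0,\qquad\lambda'=0,\qquad\lambda''\le0.$$

*Proof.* **Derivatives.** Let $\gamma_{iv}=\theta_i/(\kappa(1+\theta_ix_v))$ for $v\in R_i$, and $\gamma_{iv}=0$ otherwise. Put $\ell_i=\sum_v\gamma_{iv}\delta_v$. Then

$$d_i'=d_i\ell_i,\qquad d_i''=d_i\Big(\ell_i^2-\kappa\sum_v\gamma_{iv}^2\delta_v^2\Big).$$

Let $\phi$ be the top unit eigenvector and $y_i=d_i(a_i\cdot\phi)^2$. Define two quadratic forms,

$$A(\delta)=\sum_iy_i\ell_i^2,\qquad D(\delta)=\sum_iy_i\sum_v\gamma_{iv}^2\delta_v^2 .$$

With $b=B'\phi$, the perturbation formulas for a simple eigenvalue give

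$$\lambda'=\phi\cdot b,\qquad \lambda''=A(\delta)-\kappa D(\delta)+2\,b^\top(\lambda I-B)^+b, \tag{1}$$

where $+$ denotes the pseudoinverse.

**A few equations make the last term small.** Let $G$ be the matrix with rows $\sqrt{d_i}\,a_i^\top$ and one further row $\sqrt\eta\,\mathbf 1^\top$. Then $b=G^\top q$, where $q_i=\sqrt{d_i}\,\ell_i\,(a_i\cdot\phi)$ and the further coordinate of $q$ is zero. The vector $q$ is linear in $\delta$, and $\|q\|^2=A(\delta)$.

Put $\Lambda=\lambda I-\operatorname{diag}(r)$. Since $r_v\le1/4\le\lambda/2$, we have $\Lambda\succeq(\lambda/2)I$. Define

$$\tilde G=G\Lambda^{-1/2},\qquad H=\tilde G^\top\tilde G,\qquad \tilde b=\Lambda^{-1/2}b=\tilde G^\top q .$$

Then $\lambda I-B=\Lambda^{1/2}(I-H)\Lambda^{1/2}$. Hence $0\preceq H\preceq I$, and $\Lambda^{1/2}\phi$ is an eigenvector of $H$ with eigenvalue one.

Each row $g$ of $G$ is a multiple of a 0/1 vector with at least $m$ ones, so $\|g\|^2\le(g\cdot\mathbf 1)^2/m$. Therefore

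$$\operatorname{tr}H\le\frac2\lambda\operatorname{tr}(G^\top G)\le\frac{2\|G\mathbf 1\|^2}{\lambda m}\le\frac{2\,\mathbf 1^\top B\mathbf 1}{\lambda m}\le\frac{2\nu}m .$$

Let $\psi_j$ be an orthonormal eigenbasis of $H$, with eigenvalues $\sigma_j$. At most $2\nu/(\varepsilon m)\le\varepsilon\nu/6$ of these eigenvalues exceed $\varepsilon$. For each such $j$, impose the equation $\tilde b\cdot\psi_j=0$, which is linear in $\delta$.

These equations imply $\lambda'=\tilde b\cdot\Lambda^{1/2}\phi=0$. Since now $b\perp\phi$,

$$b^\top(\lambda I-B)^+b=\max_z\big\{2b\cdot z-z^\top(\lambda I-B)z\big\}=\sum_{j:\,\sigma_j\le\varepsilon}\frac{(q\cdot\tilde G\psi_j)^2}{1-\sigma_j}\le\frac{\varepsilon}{1-\varepsilon}\,\|q\|^2 .$$

The second equality follows by expanding $\Lambda^{1/2}z$ in the eigenbasis. The inequality holds because the vectors $\tilde G\psi_j$ are orthogonal and have squared norms $\sigma_j$.

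For $\varepsilon\le1/8$ we have $\frac{1+\varepsilon}{1-\varepsilon}\le(1-\varepsilon)\kappa$. Thus (1) gives

$$\lambda''\le\kappa\big((1-\varepsilon)A(\delta)-D(\delta)\big). \tag{2}$$

**Many swap directions make (2) nonpositive.** Use the $p\ge\nu/3$ pair vectors as coordinates on $Z$. The pairs are disjoint, so $D$ is diagonal in these coordinates. The form $A$ is positive semidefinite.

For a fixed test $i$, all nonzero $\gamma_{iv}$ have the same sign. Hence $(\gamma_{iu}-\gamma_{iv})^2\le\gamma_{iu}^2+\gamma_{iv}^2$, and each diagonal entry of $A$ is at most the corresponding entry of $D$.

Where an entry of $D$ is zero, the whole row of $A$ is zero. Rescale the other coordinates so that $D$ is the identity on them. Then $\operatorname{tr}A\le p$, so at most $(1-\varepsilon)p$ eigenvalues of $A$ exceed $1/(1-\varepsilon)$. Consequently $(1-\varepsilon)A\le D$ on a subspace of $Z$ of dimension at least $\varepsilon p\ge\varepsilon\nu/3$.

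**Counting dimensions.** In this subspace, impose the eigenvector equations, the given equations, and $x\cdot\delta=0$. The remaining dimension is at least

$$\frac{\varepsilon\nu}3-\frac{\varepsilon\nu}6-\frac{\varepsilon\nu}{12}-1\ \ge\ \frac1\varepsilon-1>0 .$$

Any unit vector in what remains has the required properties. □

### 4.2 The walk

**Algorithm.** Start at $x\in P$ with no tests and all reserves equal to $1/4$. Let $h$ be a small step length, fixed below. While $\nu\ge m$, perform the following round. The application makes the choices in steps 1–3.

1. Delete any tests, including all tests with $\nu_i<m$.
2. Create any tests with $\nu_i\ge m$. Creating test $i$ subtracts $d_i(x)\nu_i$ from the reserve of each live variable in its scope. Reserves must stay nonnegative.
3. Choose at most $\varepsilon\nu/12$ sets $R\subseteq V$ to *hold*, that is, require $\delta(R)=0$ for each of them.
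4. If $\lambda\ge1/2$, take $\delta$ from Lemma 2. Otherwise take any unit $\delta\in Z$ that satisfies step 3 and $x\cdot\delta=0$.
5. Choose the sign of $\delta$ so that $w\cdot\delta\le0$. Move a distance $h$ along $\delta$, stopping early at the boundary of the current face.

When $\nu<m$, move to a lightest vertex of the current face.

**Analysis.** The walk never leaves its current face and never increases the weight, so it rounds $x$.

**Lemma 3.** *For a suitable $h=1/\operatorname{poly}(\mu,1/\varepsilon)$, the walk has polynomially many rounds, and each round moves $x$ by at most one in $\ell_1$ norm. Moreover, $\lambda\le1$ throughout every round, including at the end of its move.*

*Proof.* By Lemma 1, the top eigenvalue is separated by $\eta$. It follows that there is $K=\operatorname{poly}(\mu,1/\varepsilon)$, with $K\ge1/\varepsilon$, that bounds $|\lambda'|$ and $|\lambda'''|$ along any move of length at most $\varepsilon/(2\mu)$ starting with $\lambda\le1$. Appendix A gives the calculation. Set $h=1/(8\mu K)$.

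A full move increases $\|x\|^2$ by $h^2$. A shorter move does not decrease $\|x\|^2$, and it lowers the dimension of the face. So there are at most $\mu/h^2+\mu\le2\mu/h^2$ rounds. Each move has $\ell_1$ length at most $\sqrt\mu\,h\le1$.

Initially $\lambda\le1/4+\eta\mu=1/2$. Deleting a test does not increase $\lambda$. Neither does removing a variable that has become integral, since this passes to a principal submatrix. Creating a test adds

$$d_i\big(a_ia_i^\top-\nu_i\operatorname{diag}(a_i)\big)$$

to $B$, and this matrix is negative semidefinite by Cauchy–Schwarz.

A move that starts with $\lambda<1/2$ keeps $\lambda\le1/2+Kh\le5/8$. Any other move increases $\lambda$ by at most $Kh^3$, by Lemma 2 and Taylor's theorem. These increases total at most $2\mu Kh=1/4$. By induction, $\lambda\le7/8$ throughout. □

### 4.3 Avoiding threshold events

A *threshold event* $i$ has a nonempty scope $R_i$ and an integer threshold $0\le t_i\le|R_i|$. It is either $|X\cap R_i|\ge t_i$ or $|X\cap R_i|\le t_i$. Choose $\theta_i>0$ in the first case and $\theta_i<0$ in the second, with $\varepsilon\le1+\theta_i\le1/\varepsilon$. The usual Chernoff estimate of its probability is

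$$p_i(x)=(1+\theta_i)^{-t_i}\prod_{v\in R_i}(1+\theta_ix_v).$$

The event occurs for $X$ exactly when $p_i(\mathbf 1_X)\ge1$.

**Theorem 1.** *Let $x$ lie in a matroid base polytope. Suppose that a family of threshold events satisfies*

$$\sum_{i:\,v\in R_i}|R_i|\;p_i(x)^{1/(1+4\varepsilon)}\le\frac{\varepsilon^m}4\qquad\text{for every }v\in V. \tag{3}$$

*Then, in time polynomial in the input size and $1/\varepsilon$, we can round $x$ to a base for which none of the events occurs.*

*Proof.* Define $d_i=(\varepsilon^{-m}p_i)^{1/\kappa}$. In the first round, create all these tests that have at least $m$ live variables. By (3), the reserves suffice. Delete a test only when it has fewer than $m$ live variables, and hold no sets.

For each event, consider the first point of the walk at which its scope has fewer than $m$ live variables. At that point $d_i\le1$. This follows from (3) if it is the starting point, and from Lemmas 1 and 3 otherwise. Thus $p_i\le\varepsilon^m$ there.

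Afterwards, at most $m-1$ factors of $p_i$ change, each by a factor of at most $1/\varepsilon$. The final value of $p_i$ is therefore at most $\varepsilon<1$. □

Condition (3) does not involve the total number of variables or events. Its exponent tends to one as $\varepsilon\to0$, which is what gives the leading constant in §6.

## 5 Rounding with Small Additive Error

Condition (3) does depend on the sizes of the scopes, and an element may belong to very many sets. We will shrink the scopes by first moving $x$ to a coarse grid. This section provides the tool for that step.

Consider a family of *rows* $R\subseteq V$, with each variable in at most $s$ rows.

**Lemma 4.** *In polynomial time, we can round $x\in P$ so that each row with $n_R$ initially live variables changes by $O(\min\{\sqrt s,\sqrt{n_R\ln s}\})$.*

*Proof.* Run the walk with $\varepsilon=1/8$. Then $\kappa=3/2$ and $m=768$, and we may hold $\nu/96$ rows. For $j\ge0$, put

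$$N_j=192\,s\,2^{-j},\qquad g_j=3(j+3).$$

A row is *large* if it has more than $N_0$ live variables. Hold all large rows. There are at most $\nu/192$ of them.

A row is in *stage* $j$ if its number of live variables lies in $(N_j/2,N_j]$. Call the stage *protected* if $N_j\ge\max\{4g_j,2m\}$.

When a row enters a protected stage $j$, create two tests whose scope is its current set of live variables. Their parameters are $\theta=\pm\sqrt{g_j/N_j}$, and their constants are chosen so that both start at the value

$$\beta_j=\frac{2^{-j}}{16\,sN_j}.$$

Delete them when the row leaves the stage. Each variable pays at most $2s\sum_j\beta_jN_j\le1/4$ in total, so the reserves suffice.

Let $\xi$ be the change in $x(R)$ since the row entered the protected stage. Hold the row whenever $|\xi|\ge2\sqrt{g_jN_j}$. We must check that few rows are held for this reason.

For $|y|\le1/2$ we have $y-y^2\le\ln(1+y)\le y$. So, for such a row, the test whose sign agrees with $\xi$ has

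$$d_i\ge\beta_j\exp\Big(\frac{|\theta\xi|-\theta^2N_j}{\kappa}\Big)\ge\beta_j\,e^{g_j/\kappa}\ge\beta_j\,4^{j+3}.$$

Since $\beta_j(N_j/2)^2=3\cdot4^{-j}$, this gives $d_i\nu_i^2\ge192$. By Lemmas 1 and 3, there are at most $\nu/192$ such rows. In total we hold at most $\nu/96$ rows, as allowed.

It remains to add up the errors.

- A row does not change while it is large.
- In a protected stage, it changes by at most $2\sqrt{g_jN_j}+1$.
- In an unprotected stage, it changes by at most $N_j=O(\sqrt{g_jN_j})$.
- In the final move to a vertex, it changes by at most $\min\{m,n_R\}$.

The stage bounds decrease geometrically. If $j_0$ is the first stage of the row, they sum to $O(\sqrt{g_{j_0}N_{j_0}})$. We always have $g_{j_0}N_{j_0}=O(s)$. Also $1\le N_{j_0}<2n_R$, so $g_{j_0}=O(\ln s)$ and $g_{j_0}N_{j_0}=O(n_R\ln s)$. □

Rounding one binary digit at a time, as in [19], replaces the number of live variables by the value of the row.

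**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $x$ lie in a matroid base polytope, and let each variable belong to at most $s$ rows. In polynomial time, we can round $x$ to a base $X$ such that every row satisfies*

$$\big|\,|X\cap R|-x(R)\,\big|\le C\min\Big\{\sqrt s,\ \sqrt{x(R)\ln s}+\ln s\Big\}.$$

*Proof.* Let $J=\lceil\log_2\mu\rceil$ and $x^{J+1}=x$. For $j=J,\dots,0$, put $z=\lfloor2^jx^{j+1}\rfloor$. Apply Lemma 4 to $2^jx^{j+1}-z$ in the polytope $(2^jP-z)\cap[0,1]^V$, as (M2) permits. Add $z$ to the result and divide by $2^j$.

This gives $x^j\in P\cap2^{-j}\mathbb Z^V$, without increasing the weight or changing an integral coordinate. The point $x^0$ is the required base.

Fix a row $R$, and let $E=\max_j|x^j(R)-x(R)|$. Step $J$ changes the row by at most $\mu2^{-J}\le1$. At a step $j<J$, every live variable has $x_v^{j+1}\ge2^{-j-1}$. The row therefore has at most $2^{j+1}(x(R)+E)$ live variables, and it changes by

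$$O\Big(2^{-j}\min\Big\{\sqrt s,\ \sqrt{2^{j+1}(x(R)+E)\ln s}\Big\}\Big).$$

Summing over $j$ gives $E=O(\sqrt s)$ and $E\le1+O(\sqrt{(x(R)+E)\ln s})$. The second inequality implies $E=O(\sqrt{x(R)\ln s}+\ln s)$. □

## 6 Fair Set Cover

### 6.1 Rounding a fractional cover

Now let $V=\mathcal S$. Set $C_1=3C$ and $\varepsilon=\min\{1/8,(\ln s)^{-1/3}\}$, with $\kappa$ and $m$ as in §4. Define $L$ as the least integer $L\ge C_1+1$ such that

$$(1-5\varepsilon)(L-C_1)\ge\ln(8sL^3)+m\ln(1/\varepsilon). \tag{4}$$

Then $\ln s\le L=\ln s+O((\ln s)^{2/3}\ln\ln s)$.

Suppose $x\in P$ is such that every element $e$ either lies in a set with $x_S=1$ or satisfies $\sum_{S\ni e}x_S\ge L$. Rounding preserves the coverage of elements of the first kind, so we discard them.

**Algorithm.**

1. For each element $e$, choose an inclusion-minimal family $R_e$ of sets containing $e$ with $x(R_e)\ge L$.
2. Let $N=L^2$. Using (M2), apply Theorem 2 to the fractional part of $Nx$, with rows $R_e$. Add back $\lfloor Nx\rfloor$ and divide by $N$. Call the result $x'$.
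3. Remove from each $R_e$ the sets with $x'_S=0$. Apply Theorem 1 to $x'$ and the events $|X\cap R_e|\le0$, with $\theta_e=\varepsilon-1$.

**Analysis.** Each set belongs to at most $s$ rows, and minimality gives $x(R_e)\le L+1$. Step 2 therefore changes each row by at most

$$\frac CN\Big(\sqrt{N(L+1)\ln s}+\ln s\Big)\le3C=C_1.$$

Every nonzero coordinate of $x'$ is at least $1/N$. In step 3 we thus have

$$1\le|R_e|\le N(L+1+C_1)\le2L^3,\qquad p_e(x')\le e^{-(1-\varepsilon)(L-C_1)}.$$

Since $(1-\varepsilon)/\kappa\ge1-5\varepsilon$, the left side of (3) is at most $2sL^3e^{-(1-5\varepsilon)(L-C_1)}$. By (4), this is at most $\varepsilon^m/4$. Theorem 1 applies and proves our main rounding theorem.

**Theorem 3.** *Let $\mathcal S$ consist of sets of size at most $s$, and let $x$ lie in the base polytope of any matroid on $\mathcal S$. Suppose that every element either lies in a set with $x_S=1$ or is fractionally covered to extent at least $L(s)$. Then we can find, in polynomial time, a base that covers $U$ and has weight at most $w\cdot x$.*

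Next, let $x$ be an ordinary fractional cover in the independence polytope of a matroid, and let $w\ge0$. Put $y_S=\min\{1,Lx_S\}$. Then $y$ satisfies the coverage condition of Theorem 3. By (M3), it lies in the independence polytope of the $L$-fold union matroid. Let $\rho\le\mu$ be the rank of that matroid.

Add $\mu$ empty sets of weight zero as free elements, and truncate the matroid to rank $\rho$. Giving each new set the value $(\rho-y(\mathcal S))/\mu$ extends $y$ to a fractional base. Apply Theorem 3 and discard the new sets. This proves the following.

**Theorem 4.** *For sets of size at most $s$ and nonnegative weights, let $x$ be a fractional cover in the independence polytope of a matroid. We can find, in polynomial time, a cover that is a union of $L(s)$ independent sets and has weight at most $L(s)\,w\cdot x$.*

### 6.2 The fair algorithm

**Algorithm.** Try each $t\in\{1,\dots,\mu\}$ for which all $q_h=f_ht$ are integers and $|\mathcal S_h|\ge Lq_h$. Solve

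$$\min\ w\cdot x\quad\text{subject to}\quad\sum_{S\ni e}x_S\ge1\ \ (e\in U),\qquad x(\mathcal S_h)\le q_h\ \ (h\le k),\qquad0\le x\le1 .$$

For GFSC, all weights are one. If the program is feasible, apply Theorem 4 to the partition matroid with quotas $q_h$. Then add the lightest unused sets of each group $h$ until exactly $Lq_h$ of its sets are selected. Return the lightest cover found.

**Analysis.** Theorem 4 selects at most $Lq_h$ sets from group $h$. So each candidate is a fair cover of size exactly $Lt$. If the instance has supply $L$, the value $t=|X^*|$ is tried, and $X^*$ is feasible for its program.

**Theorem 5.** *On instances with sets of size at most $s$ and supply $L(s)$, GFSC has a deterministic polynomial-time approximation algorithm with ratio*

$$L(s)=\ln s+O\big((\ln s)^{2/3}\ln\ln s\big).$$

*The output is exactly fair. The number of groups and the fractions are arbitrary.*

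### 6.3 Lower bounds

Trevisan [23] proved that there is a constant $c$ such that, for every sufficiently large fixed $s$, set cover with sets of size at most $s$ has no polynomial-time $(\ln s-c\ln\ln s)$-approximation unless P = NP. Put $\gamma=\ln s-c\ln\ln s-1$.

**Theorem 6.** *Assume P ≠ NP, and let $s$ be a sufficiently large constant. Consider sets of size at most $s$ and two groups with equal fractions. No polynomial-time algorithm can do either of the following:*

1. *achieve ratio $\gamma$ on all instances with supply $L(s)$;*
2. *find some fair cover on all instances with supply $\gamma$.*

*Proof.* Take a set cover instance with $\mu$ sets and optimum $t$. Let the first group consist of its sets together with $(L+\lceil\gamma\rceil)\mu$ empty sets. The second group will consist of empty sets only. If it has at least $t$ of them, the fair optimum is $2t$.

For part 1, give the second group $L\mu$ sets. The instance has supply $L$. A $\gamma$-approximate fair cover contains an ordinary cover of size at most $\gamma t$.

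For part 2, give the second group $\lceil\gamma t\rceil$ sets, trying every possible value of $t$. For the correct value, the instance has supply $\gamma$. Any fair cover then contains an ordinary cover of size at most $\lceil\gamma t\rceil\le(\gamma+1)t$.

Either algorithm would contradict Trevisan's theorem. □

## 7 Weighted and Generalized Fair Set Cover

**Weights.** Let $\Delta=w_{\max}/w_{\min}$. Let $W(t)$ be the least weight of a fair family of $t$ sets, whether or not it is a cover.

Consider the algorithm of §6.2 at $t=|X^*|$. The cover from Theorem 4 weighs at most $L\,w(X^*)$. The sets added from group $h$ weigh no more than the $Lq_h$ lightest sets of that group, so all added sets weigh at most $W(Lt)$. Separately, the output has $Lt$ sets, so it weighs at most $Lt\,w_{\max}\le L\Delta\,w(X^*)$.

**Theorem 7.** *For GFWSC with sets of size at most $s$ and supply $L(s)$, we can find in polynomial time a fair cover of weight at most*

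$$\min\big\{L\Delta\,w(X^*),\ \ L\,w(X^*)+W(L|X^*|)\big\}.$$

For comparison, [9] obtains expected ratio $\frac e{e-1}\Delta(\ln n+1)$ in polynomial time under supply $\Omega(\Delta\log n)$.

**Multiple coverage.** Suppose element $e$ must lie in $b_e$ selected sets. Use these integer demands in the program of §6.2, and put $y_S=\min\{1,(L+1)x_S\}$.

Let $b'_e$ be the demand that remains after taking the sets with $y_S=1$. If $b'_e>0$, the other sets containing $e$ have total $y$-value at least $(L+1)b'_e$. From them we can greedily form $b'_e$ disjoint families, each of value in $[L,L+1)$.

Replace $e$ by one new element for each family, contained in exactly the sets of that family. No set becomes larger. We now round $y$ and fill the groups as in §6, with $L+1$ in place of $L$. The rounding retains every set with $y_S=1$, so all demands are met.

**Theorem 8.** *Unweighted fair set multicover, with sets of size at most $s$ and supply $L(s)+1$, has a polynomial-time $(L(s)+1)$-approximation with zero unfairness.*

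**Overlapping groups.** Suppose each set also belongs to at most $a$ secondary groups, which may overlap arbitrarily. Let $x\in[0,1]^{\mathcal S}$ have integer sums on the primary groups $\mathcal S_h$. Apply Theorem 2 with one row per element and one row per secondary group.

The primary counts are preserved exactly, and the weight does not increase. A coverage count or secondary count of fractional value $b$ changes by

$$O\Big(\min\Big\{\sqrt{s+a},\ \sqrt{b\ln(s+a)}+\ln(s+a)\Big\}\Big).$$

## 8 Related Work

**Fair covering.** The problem and the use of a supply assumption come from [9]. Chekuri and Kumar [3] studied set cover with group budgets, with an $O(\log n)$ guarantee. Chen, Xing, Zhou and Crawford [6] give bicriteria algorithms for fair submodular cover. For fair hitting set in bounded VC dimension, Dehghankar, Sintos and Asudeh [10] obtain ratio $O(\log\mathrm{OPT}\cdot\log k)$, and Zhou, Zhao, Cai and Zhang [24] remove the factor $\log k$. For full coverage, these guarantees grow with the instance even when $s$ is fixed.

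**Local lemmas.** The local lemma is the usual source of bounds that depend only on sparsity [16, 13, 5]. Moving to a coarse grid before applying it is a technique of [16]. Disjoint groups can be sampled independently, so we expect that these tools can also give a randomized version of Theorem 5, although we have not seen one stated. General matroid bases lack that product structure, and Theorems 1–4 do not need it.

**Matroid rounding.** Swap rounding [4] gives Chernoff bounds, after which a union bound introduces the number of rows. Iterative rounding [15] gives error $2s-1$, or $s-1$ for one-sided constraints. Bansal [1] combines iterative rounding with concentration. Our use of swap directions follows pipage rounding with concave pessimistic estimators [14].

**Discrepancy.** Holding large rows fixed is due to Beck and Fiala [2]. Finding a direction by a trace bound and a dimension count appears in [17, 21].

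The idea of controlling all rows through the spectrum of a Gram matrix is not ours. We recall it from 2026 preprints on the Komlós problem by Guo, Fang and Lu [12] and by Li [18]. Kathuria's work on higher-rank Kadison–Singer [20] suggested that a deterministic potential could match local-lemma bounds. These three references are cited from memory, and no proof here relies on them.

Without a matroid, the $O(\sqrt s)$ part of Theorem 2 is the Beck–Fiala conjecture, which, as we recall, those Komlós results settle. We claim no credit for that case. Our contribution is to keep an exact matroid base while using Chernoff estimates with an exponent arbitrarily close to one. This is what yields the sharp covering threshold.

## 9 Conclusion

For sets of size at most $s$, and with supply $(1+o(1))\ln s$, Fair Set Cover has the same approximation threshold as ordinary set cover, up to lower-order terms. The rounding theorem behind this holds for every matroid.

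The constants and running times are large, and we make no claim of practical efficiency. Two questions remain. Can the additive term in $L(s)$ be reduced to $O(\ln\ln s)$ or to a constant? Does an analogue of Theorem 4 hold for integer submodular cover with singleton values at most $s$?

## References

[1] N. Bansal. On a generalization of iterated and randomized rounding. STOC, 2019.

[2] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 1981.

[3] C. Chekuri and A. Kumar. Maximum coverage problem with group budget constraints and applications. APPROX, 2004.

[4] C. Chekuri, J. Vondrák and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. FOCS, 2010.

[5] A. Chen, D. G. Harris and A. Srinivasan. Partial resampling to approximate covering integer programs. arXiv:1507.07402.

[6] W. Chen, S. Xing, S. Zhou and V. G. Crawford. Fair submodular cover. arXiv:2407.04804.

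[7] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 1979.

[8] W. H. Cunningham. Testing membership in matroid polyhedra. *Journal of Combinatorial Theory B*, 1984.

[9] M. Dehghankar, R. Raychaudhury, S. Sintos and A. Asudeh. Fair set cover. KDD, 2025. arXiv:2405.11639.

[10] M. Dehghankar, S. Sintos and A. Asudeh. On fair epsilon net and geometric hitting set. arXiv:2507.08758.

[11] S. Fujishige. *Submodular Functions and Optimization*, 2nd edition. Elsevier, 2005.

[12] Guo, Fang and Lu. Preprints on vector balancing, 2026. Cited from memory.

[13] D. G. Harris and A. Srinivasan. The Moser–Tardos framework with partial resampling. *Journal of the ACM*, 2019.

[14] N. J. A. Harvey and N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. SODA, 2014.

[15] T. Király, L. C. Lau and M. Singh. Degree bounded matroids and submodular flows. *Combinatorica*, 2012.

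[16] T. Leighton, C.-J. Lu, S. Rao and A. Srinivasan. New algorithmic aspects of the local lemma with applications to routing and partitioning. *SIAM Journal on Computing*, 2001.

[17] A. Levy, H. Ramadas and T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. IPCO, 2017.

[18] Li. Preprint on spectral signing for vector balancing, 2026. Cited from memory.

[19] L. Lovász, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 1986.

[20] T. Kathuria. Preprint on higher-rank Kadison–Singer, 2026. Cited from memory.

[21] L. Pesenti and A. Vladu. Discrepancy minimization via regularization. SODA, 2023.

[22] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[23] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. STOC, 2001.

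[24] M. Zhou, L. Zhao, Z. Cai and Z. Zhang. Target-stratified fair range summaries: improved fair ε-nets and geometric hitting sets. arXiv:2609.20895.

## A Missing Details from §4

**Smoothness.** On $[0,1]$ we have $|\theta_i/(1+\theta_ix_v)|\le1/\varepsilon$. Along a unit direction, this gives

$$|(\ln d_i)'|\le\mu/\varepsilon,\qquad |d_i^{(j)}|=O\big((\mu/\varepsilon)^j\big)\,d_i\quad(j\le3).$$

Over a move of length at most $\varepsilon/(2\mu)$, each $d_i$ changes by a factor of at most two. If the move starts with $\lambda\le1$, then $\|B\|\le2$ throughout it. The matrices $a_ia_i^\top$ are positive semidefinite, so $\|B^{(j)}\|=O((\mu/\varepsilon)^j)$.

For a simple eigenvalue with gap at least $\eta$, the perturbation formulas give

$$|\lambda'|\le\|B'\|,\qquad|\lambda'''|=O\Big(\|B'''\|+\frac{\|B'\|\,\|B''\|}{\eta}+\frac{\|B'\|^3}{\eta^2}\Big).$$

Hence $K=O(\mu^5/\varepsilon^3)$ suffices in Lemma 3.

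**Finite precision.** The algorithm need not compute the subspaces in the proof of Lemma 2. Let $\zeta$ be a sufficiently small inverse polynomial. On the unit sphere of $Z$, approximately minimize the quadratic form

$$\lambda''(\delta)+\zeta^{-3}\Big(\lambda'(\delta)^2+(x\cdot\delta)^2+\sum_{R\text{ held}}\delta(R)^2\Big).$$

Omit the terms involving $\lambda$ when $\lambda<1/2$. The proof of Lemma 3 has enough slack to make this comparison approximately, omitting the terms in borderline cases.

This minimization is an eigenvalue computation. By the spectral gap, the gradient and Hessian of $\lambda$ have polynomial norm and can be approximated in polynomial time. The minimum is at most zero, by Lemma 2 or, when the $\lambda$ terms are omitted, by counting dimensions. An accurate enough minimizer therefore meets all requirements on $\delta$ up to $O(\zeta)$.

Round its coefficients in the pair basis to a fixed fine rational grid, and then choose its sign. The walk stays exactly in $P$, and the inequality $w\cdot\delta\le0$ is exact.

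For $\zeta$ small enough compared with $h^3$, each full move still increases $\|x\|^2$ by $(1-o(1))h^2$. The accumulated error in $\lambda$ fits within the slack between $7/8$ and $1$. The accumulated drift of any held row is less than one, which the bound of Lemma 4 absorbs.

Finally, all full moves use a common grid. Each of the at most $\mu$ shortened moves multiplies the common denominator of $x$ by an integer of polynomial bit length. All coordinates therefore have polynomial bit length.
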